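# A ONE-SIDED STEEPEST-DESCENT SCHEME FOR THE SEMIALGEBRAIC MULTIPLE-SETS SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The steepest-descent string-averaging scheme for the multiple-sets split equality problem (MSSEP) corrects both unknowns $x$ and $y$, with steps $t_k\to0$ such that $\sum t_k=\infty$. We ask what it computes when only $x$ is corrected. For consistent finite-dimensional problems with semialgebraic convex sets, we find a necessary and sufficient condition on $\{t_k\}$ under which $x^k$ always converges to the intended point. For nonincreasing steps it reads $t_k\le k^{-1+o(1)}$. For $t_k=t_1k^{-\theta}$, $0<\theta<1$, and constant parameters in the self-adaptive rule, $x^k$ still converges. Its limit is a step function of $\theta$ and may be infeasible. Outside a finite set of rational exponents, the limit does not depend on the strings or the weights. Every finite set of rationals in $(0,1)$ occurs as the set of jumps. Without semialgebraicity, no such sequence of steps guarantees convergence.

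**Key words:** Split equality · String averaging · Hybrid steepest descent · Semialgebraic set.
2020 AMS Mathematics Classification: 47J25, 47H09, 90C25, 14P10.

## 1. Introduction

Throughout, $H_1,H_2,H_3$ are finite-dimensional real Hilbert spaces, and $A:H_1\to H_3$ and $B:H_2\to H_3$ are linear. Given finite families $\{C_i\}_{i\in J_1}$ and $\{Q_j\}_{j\in J_2}$ of closed convex sets in $H_1$ and $H_2$, the MSSEP asks for a point $z=[x,y]$ of $H=H_1\times H_2$ with

$$x\in\cap_{i\in J_1}C_i,\qquad y\in\cap_{j\in J_2}Q_j,\qquad Ax=By. \tag{1.1}$$

We assume that its solution set $\Gamma$ is nonempty, and write $Gz=Ax-By$ and $\Pi z=x$.

For one set on each side, Byrne and Moudafi [1] combined projections with a gradient step for $\|Gz\|^2/2$. Anh and Ha [2] treated (1.1) by the string averaging of Censor, Elfving and Herman [3]. Let $\mathcal P_1$ be a convex combination, with positive weights, of finitely many products (strings) of the projections $P_{C_i}$, each $i$ occurring in some string. Let $\mathcal P_2$ be built likewise from the $P_{Q_j}$, and put $\mathcal P=[\mathcal P_1,\mathcal P_2]$. The basic step of [2] is

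$$s^k=[u^k,v^k]=\mathcal P(z^k-\gamma_kG^*Gz^k),\qquad \gamma_k=\frac{\rho_k\|Gz^k\|^2}{2(\|G^*Gz^k\|^2+\varepsilon_k)}. \tag{1.2}$$

In [2, Section 5] it is followed by the hybrid steepest-descent corrections (cf. [4]) $x^{k+1}=u^k-t_kF_1u^k$ and $y^{k+1}=v^k-t_kF_2v^k$, where both $F_1$ and $F_2$ are strongly monotone. No regularity of $\{t_k\}$ is required. Our standing conditions on the parameters are:

(t) $t_k\in(0,1)$, $t_k\to0$ and $\tau_k:=t_1+\dots+t_k\to\infty$;

(ρ) $\{\rho_k\}$ and $\{\varepsilon_k\}$ lie in compact subsets of $(0,4)$ and $(0,\infty)$, respectively.

Often $y$ is only an auxiliary variable, and one wants the best $x$ in the set $\Pi\Gamma$, for instance the one nearest to a given point. The correction of $y$ biases this choice. It is therefore natural to ask whether it can be dropped, which gives the *one-sided scheme*

$$x^{k+1}=u^k-t_kFu^k,\qquad y^{k+1}=v^k,\qquad z^1\in H. \tag{1.3}$$

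Here $F:H_1\to H_1$ is $\eta$-strongly monotone and $L$-Lipschitz. For a nonempty closed convex set $D'\subset H_1$, let $\mathrm{VI}(D')$ be the unique $x\in D'$ with $\langle Fx,x-p\rangle\le0$ for all $p\in D'$. As $\Pi\Gamma$ need not be closed, the intended limit is

$$x_*=\mathrm{VI}(D),\qquad D=\overline{\Pi\Gamma}.$$

The mapping $[F,0]$ is not strongly monotone on $H$, and the known theorems for such mappings impose conditions that keep the iterates bounded. Ogura and Yamada [5] assume a bounded fixed point set. For gradient mappings, Cabot [6], Solodov [7] and Latafat et al. [8] assume a nonempty bounded optimal set. Attouch and Czarnecki [9] and Boţ et al. [10] use the existence of an optimal solution together with a global growth or summability condition. We make none of these assumptions, and $\{y^k\}$ may be unbounded.

Unbounded approximate solutions are known to cause trouble. Giang-Tran et al. [11] relate wrong limiting values in bilevel optimization to the failure of strong duality. Tsuchiya et al. [12] show that perturbed singular semidefinite programs have limiting values between the primal and the dual value, depending on the ratio of two perturbations. This is the closest analogue of Section 4 that we know. To our knowledge, the steps for which (1.3) is correct have not been determined.

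Put $\tau_j=0$ for $j\le0$ and consider the condition

(t\*) $\quad\tau_k-\tau_{k-\lceil\tau_k^m\rceil}\to0\quad$ for every positive integer $m$.

We prove that $x^k\to x_*$ for all semialgebraic problems if and only if (t\*) holds. The steps $t_1k^{-\theta}$ with $0<\theta<1$ violate (t\*). For these steps and constant $\rho_k,\varepsilon_k$, we prove that $\{x^k\}$ nevertheless converges for every semialgebraic problem, and we describe its limit.

Section 2 collects the facts that we quote. Section 3 treats arbitrary steps and Section 4 treats power steps. Section 5 contains exactly solved examples.

## 2. Preliminaries

**Definition 2.1** A subset of a Euclidean space is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is. Problem (1.1) is semialgebraic if all $C_i$ and $Q_j$ are.

Polyhedra, balls, second-order cones and semidefinite cones are semialgebraic. By the Tarski–Seidenberg theorem [13], so is every set or mapping defined from semialgebraic data by a first-order formula. We never require $F$ to be semialgebraic.

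**Lemma 2.1** (see [13, Proposition 2.6.2 and Theorem 2.6.6]) *Let $\Phi\ge0$ be continuous and semialgebraic on $H$, with zero set $\Gamma\neq\emptyset$. Then there are $\alpha,\beta,C>0$ such that $d(z,\Gamma)\le C\Phi(z)^\alpha(1+\|z\|^2)^\beta$ for all $z$.*

**Lemma 2.2** (see [14, Proposition 5.2]) *Let $\mu(a,\varrho)$, $\varrho>0$, be a semialgebraic real function. There is a finite set of rationals such that, for each $a$, either $\mu(a,\varrho)=0$ for all large $\varrho$, or $\mu(a,\varrho)\sim c(a)\varrho^{-e}$ as $\varrho\to\infty$, with $c(a)\ne0$ and $e$ in this set.*

**Lemma 2.3** *A bounded semialgebraic function $\varphi$ on $[1,\infty)$ has a limit at infinity, and $\varphi(\lambda+1)-\varphi(\lambda)=o(1/\lambda)$.*

Indeed, semialgebraic functions of one variable are eventually monotone and differentiable. So $\lambda\varphi'(\lambda)$ has a limit in $[-\infty,\infty]$, which must be $0$ because $\varphi$ is bounded. The last fact is classical.

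**Lemma 2.4** *At most $n+1$ vectors of $\mathbb R^n$ can have pairwise negative inner products.*

The letters $c$ and $C$ without subscripts denote positive constants that may change from line to line. We measure infeasibility by the convex function

$$\Phi(z)=\|Gz\|^4+\sum_{i\in J_1}d(x,C_i)^2+\sum_{j\in J_2}d(y,Q_j)^2,$$

whose zero set is $\Gamma$.

## 3. The one-sided scheme with arbitrary steps

Concatenate each string of $\mathcal P_1$ with each string of $\mathcal P_2$ and multiply their weights. This represents $\mathcal P$ as an average, with weights $\omega_\nu>0$, of strings of projections onto the sets $C_i\times H_2$ and $H_1\times Q_j$.

Let $T$ be the mapping $z^k\mapsto s^k$ in (1.2), with parameters $\rho,\varepsilon$. Along the string $\nu$, put $a_0=z$ and $a_1=z-\gamma G^*Gz$. For $l\ge1$, let $a_{l+1}$ be the projection of $a_l$ onto the $l$-th set of the string. Define

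$$n_{\nu l}(z)=a_l-a_{l+1},\qquad R(z)^2=\|Gz\|^4+\sum_\nu\sum_{l\ge1}\|n_{\nu l}(z)\|^2 .$$

We have $\|n_{\nu0}\|\le\rho\|Gz\|^2/(4\sqrt\varepsilon)$. For $l\ge1$, the number $\|n_{\nu l}\|$ differs from the distance of $z$ to the $l$-th set by at most $\sum_{j<l}\|n_{\nu j}\|$. As every set occurs in some string,

$$c\Phi\le R^2\le C\Phi,\qquad \|z-Tz\|\le CR(z). \tag{3.1}$$

**Lemma 3.1** *Assume* (t) *and* (ρ). *For every $w=[p,q]\in H$, the scheme* (1.2)–(1.3) *satisfies*

$$\begin{aligned}\|z^{k+1}-w\|^2\le{}&\|z^k-w\|^2-c\min\{\Phi(z^k),1\}+C\Phi(w)\\&-2t_k\langle Fu^k,u^k-p\rangle+t_k^2\|Fu^k\|^2,\end{aligned} \tag{3.2}$$

*with $c,C$ independent of $w$ and $k$. Moreover, $\|s^k-w\|\le\|z^k-w\|$ for $w\in\Gamma$, and*

$$\max_{k\le K+1}\|z^k\|^2+\sum_{k\le K}\big(\min\{\Phi(z^k),1\}+t_k\|u^k\|^2\big)\le C\tau_K. \tag{3.3}$$

*Proof.* Put $r=Gz$. Since $\gamma\|G^*r\|^2\le\rho\|r\|^2/2$,

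$$\|a_1-w\|^2\le\|z-w\|^2-\gamma\|r\|\big((2-\rho/2)\|r\|-2\|Gw\|\big).$$

If $2\|Gw\|\le(1-\rho/4)\|r\|$, the subtracted term is at least $c\min\{\|r\|^4,1\}$. Otherwise, both $\|r\|^4$ and $\gamma\|r\|\|Gw\|$ are at most $C\|Gw\|^4$. In either case,

$$\|a_1-w\|^2\le\|z-w\|^2-c\min\{\|r\|^4,1\}+C\|Gw\|^4.$$

For $l\ge1$, the projection inequality gives $\langle n_{\nu l},a_{l+1}-w\rangle\ge-\|n_{\nu l}\|\sqrt{\Phi(w)}$. Hence

$$\|a_{l+1}-w\|^2\le\|a_l-w\|^2-\tfrac12\|n_{\nu l}\|^2+2\Phi(w).$$

Sum along each string, average, and use (3.1). This gives

$$\|Tz-w\|^2\le\|z-w\|^2-c\min\{\Phi(z),1\}+C\Phi(w),$$

and the first two assertions follow. For fixed $w\in\Gamma$ and large $k$, we have $2\langle Fu,u-p\rangle-t_k\|Fu\|^2\ge\eta\|u\|^2-C$ for all $u$. Summing (3.2) now gives (3.3). □

Inequality (3.2) contains no contraction in $y$, so summing it controls only averages of $u^k$. The next lemma passes from averages to the last iterate without any bound on $y$. The device of testing against other iterates comes from the analysis of subgradient methods [15], where the role of the dimension was raised in [16].

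**Lemma 3.2** *Let $0<\delta\le1$, $N\ge2/\delta$ and $Y_0,\dots,Y_N\in\mathbb R^n$. Let $X_j,\Xi_j\in H_1$, $0\le j<N$, have norms at most $1$. Assume that, for all $i,j<N$,*

$$\langle\Xi_i-\Xi_j,X_i-X_j\rangle\ge\eta\|X_i-X_j\|^2,\qquad\|\Xi_i-\Xi_j\|\le L\|X_i-X_j\|,$$

$$\|Y_{j+1}-Y_i\|^2\le\|Y_j-Y_i\|^2-2\langle\Xi_j,X_j-X_i\rangle+\delta. \tag{3.4}$$

*If $\sum_{j<N}\|X_j\|^2\le\delta N$, then $\|X_{N-1}\|\le C\delta^{1/16}$, where $C$ depends only on $n,\eta,L$.*

*Proof.* Translate so that $Y_N=0$, and put $b_{ji}=\langle\Xi_j,X_j-X_i\rangle$. Then

$$b_{ji}+b_{ij}\ge\eta\|X_i-X_j\|^2,\qquad |b_{ji}-b_{j'i}|\le(2L+1)\|X_j-X_{j'}\|.$$

Taking $i=j$ in (3.4) gives $\|Y_{j+1}-Y_j\|^2\le\delta$. Add (3.4) to the same inequality with $i$ and $j$ exchanged. Since $|\langle Y_{j+1}-Y_j,Y_{i+1}-Y_i\rangle|\le\delta$, we obtain

$$\|Y_{j+1}-Y_{i+1}\|^2\le\|Y_j-Y_i\|^2-2\eta\|X_j-X_i\|^2+4\delta. \tag{3.5}$$

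Summing (3.4) over $i\le j<i+S$ gives

$$\|Y_{i+S}-Y_i\|^2\le2\sum_{0\le h<S}\|X_{i+h}-X_i\|+\delta S\le5S. \tag{3.6}$$

Let $\Lambda=\lfloor\delta^{-1/2}\rfloor$ and $1\le S\le S_*:=\lfloor N/(\Lambda+1)\rfloor$. For $0\le h<S$, sum (3.5) with $j=i+h$ over the $\Lambda S$ indices $N-S-\Lambda S\le i<N-S$. By (3.6),

$$2\eta\sum_i\|X_{i+h}-X_i\|^2\le5S+4\delta\Lambda S\le 9S.$$

So the mean of $\|X_{i+h}-X_i\|$ over these $i$ and $h$ is at most $C\delta^{1/4}$. By (3.6), one of these $i$ satisfies $\|Y_{i+S}-Y_i\|^2\le C\delta^{1/4}S$. Applying (3.5) at most $\Lambda S$ times, we get

$$\|Y_{N-S}\|^2\le C\delta^{1/4}S,\qquad1\le S\le S_*. \tag{3.7}$$

Now let $I_S=\{N-S,\dots,N-1\}$. Summing (3.4) over $j\in I_S$ and using (3.7), we have, for every $i<N$,

$$\frac1S\sum_{j\in I_S}b_{ji}\le C\delta^{1/4}-\frac{\langle Y_{N-S},Y_i\rangle}{S}. \tag{3.8}$$

For $i\in I_S$ the right side is at most $C\delta^{1/4}$, by (3.7). Averaging over $i\in I_S$ shows that the mean of $\|X_i-X_j\|^2$ over $I_S\times I_S$ is at most $C\delta^{1/4}$.

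Put $i_0=N-1$. For each $r\ge1$ with $2^r\le S_*$, we can therefore choose $i_r\in I_{2^r}\setminus I_{2^{r-1}}$ such that the mean of $\|X_j-X_{i_r}\|$ over $j\in I_{2^r}$ is at most $C\delta^{1/8}$. The means over $I_{2^{r-1}}$ and $I_{N-i_r}$ are at most twice as large. Hence $\|X_{i_r}-X_{i_{r-1}}\|\le C\delta^{1/8}$, and (3.8) with $S=N-i_r$ gives

$$b_{i_ri}\le C\delta^{1/8}-\frac{\langle Y_{i_r},Y_i\rangle}{N-i_r}.$$

For $r<r'$, add this inequality for $(r,i_{r'})$ to the one for $(r',i_r)$. In the latter, the last term is at most $C\delta^{1/4}$ by (3.7). Thus

$$\frac{\langle Y_{i_r},Y_{i_{r'}}\rangle}{N-i_r}\le C\delta^{1/8}-\eta\|X_{i_r}-X_{i_{r'}}\|^2.$$

For the largest $r$ we have $2^r\ge c\sqrt\delta N$. The hypothesis on $\sum\|X_j\|^2$ then gives $\|X_{i_r}\|\le C\delta^{1/8}$.

Let $d=c_1\delta^{1/16}$, with $c_1$ large in terms of $\eta$ and $L$. The norms $\|X_{i_r}\|$ start at $\|X_{N-1}\|$, change by at most $d$ at each step, and end in $[0,d]$. If two of them differ by at least $d$, the corresponding vectors $Y_{i_r}$ have a negative inner product. If $\|X_{N-1}\|>(2n+4)d$, then each interval $[2ld,(2l+1)d]$, $0\le l\le n+1$, contains one of the norms. This gives $n+2$ vectors that contradict Lemma 2.4. □

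**Theorem 3.1** *Let* (1.1) *be semialgebraic, and assume* (t), (ρ) *and* (t\*). *Then the sequence defined by* (1.2)–(1.3) *satisfies $x^k\to x_*$ and $d(z^k,\Gamma)\to0$. If $x_*\notin\Pi\Gamma$, then $\|y^k\|\to\infty$. If $x_*\in\Pi\Gamma$ and $t_k=t_1/k$, then $\{z^k\}$ converges to a point of $\Gamma$.*

*Proof.* We do not yet know that $\{u^k\}$ is bounded, so we put

$$M_K=1+\max_{k\le K}\big(\|u^k-x_*\|+\|Fu^k\|\big).$$

*Step 1. The distance to $\Gamma$.* With $\alpha,\beta$ from Lemma 2.1, choose $m$ such that $\alpha(m-1)-\beta\ge2$, and put $n_K=\lceil\tau_K^m\rceil$. By (t\*), $n_K<K$ for large $K$. By (3.3), some $j\in(K-n_K,K]$ has $\Phi(z^j)\le C\tau_K^{1-m}$, and therefore $d(z^j,\Gamma)\le C\tau_K^{-2}$. Since $d(z^{k+1},\Gamma)\le d(z^k,\Gamma)+t_k\|Fu^k\|$,

$$d(s^K,\Gamma)\le d(z^K,\Gamma)\le C\tau_K^{-2}+M_K(\tau_K-\tau_{K-n_K})=o(M_K). \tag{3.9}$$

*Step 2. Convergence in the mean.* For $w=[p,q]\in\Gamma$, the definition of $x_*$ gives

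$$\langle Fu^k,u^k-p\rangle\ge\eta\|u^k-x_*\|^2-\|Fx_*\|\,d(s^k,\Gamma)-M_k\|p-x_*\|. \tag{3.10}$$

Sum (3.2) over $k\le K$ and divide by $\tau_KM_K^2$. Let $K\to\infty$, and then let $p\to x_*$. We obtain

$$\sum_{k\le K}t_k\|u^k-x_*\|^2=o(\tau_KM_K^2). \tag{3.11}$$

*Step 3. The last iterate.* Fix a small $h>0$. Choose $\bar k$ such that $t_k\le h^2$ and $d(s^k,\Gamma)\le hM_k$ for $k\ge\bar k$. Let $K$ be large and write $M=M_K$. Going backwards from $K$, choose indices $\bar k\le k_0<\dots<k_N=K$, for as long as possible, such that

$$h\le\sum_{k_j\le k<k_{j+1}}t_k\le h+h^2.$$

Then $\tau_K\le3hN$ for large $K$. Put $Z_j=s^{k_j}$. For $w=[p,q]\in\Gamma$,

$$\|s^{k+1}-w\|\le\|s^k-t_k[Fu^k,0]-w\|. \tag{3.12}$$

Taking $w=P_\Gamma Z_j$ shows that $\|s^k-Z_j\|\le4hM$ for $k_j\le k\le k_{j+1}$. Next, square (3.12) with $w=P_\Gamma Z_i$ and sum over $k_j\le k<k_{j+1}$. This gives

$$\|Z_{j+1}-w\|^2-\|Z_j-w\|^2\le-2h\langle F\Pi Z_j,\Pi Z_j-\Pi Z_i\rangle+Ch^2M^2,$$

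where $C$ depends only on $L$. Replacing $w$ by $Z_i$ changes the left side by at most $2\|Z_{j+1}-Z_j\|\|w-Z_i\|\le8h^2M^2$. Therefore

$$Y_j=\frac{Z_j}{M\sqrt h},\qquad X_j=\frac{\Pi Z_j-x_*}M,\qquad\Xi_j=\frac{F\Pi Z_j}M$$

satisfy (3.4) with $\delta=Ch$. By (3.11), $\sum_{j<N}\|X_j\|^2\le(32h^2+o(1))N$ as $K\to\infty$. So Lemma 3.2 applies for large $K$, and

$$\limsup_{K\to\infty}\|u^K-x_*\|/M_K\le Ch^{1/16}+4h.$$

As $h$ is arbitrary, $\|u^K-x_*\|=o(M_K)$. But $M_K\le C(1+\max_{k\le K}\|u^k-x_*\|)$. Considering the indices at which this maximum increases, we see that $\{M_K\}$ is bounded. Hence $u^k\to x_*$, $x^k\to x_*$ and $d(z^k,\Gamma)\to0$.

Consequently, every cluster point $w$ of $\{z^k\}$ lies in $\Gamma$ and has $\Pi w=x_*$. If $x_*\notin\Pi\Gamma$, there is none, so $\|y^k\|\to\infty$.

Finally, let $x_*\in\Pi\Gamma$ and $t_k=t_1/k$. Then (3.9) gives $d(s^k,\Gamma)=O(\log^{-2}k)$. By (3.2) and (3.10), the positive increments of $\|z^k-w\|^2$ are summable for each $w\in\Gamma$ with $\Pi w=x_*$. So $\{z^k\}$ is bounded and $\|z^k-w\|$ converges. Taking a cluster point as $w$ gives $z^k\to w$. □

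**Theorem 3.2** *Let $\{t_k\}$ satisfy* (t) *but not* (t\*). *Then there is a semialgebraic problem* (1.1) *in $\mathbb R^3\times\mathbb R^4$ such that, with $Fx=x-(1,0,-1)$, the sequence $\{x^k\}$ does not converge to $x_*$. This holds for all strings, weights and starting points, and all parameters satisfying* (ρ).

*Proof.* Suppose that (t\*) fails for the exponent $m$. Take $A=I$, $By=(y_1,y_2,y_3)$, $C_1=\mathbb R^3$ and

$$\begin{aligned}Q_1&=\{y:y_2\le0\},\\ Q_2&=\{y:y_2,y_4\ge0,\ y_1\le(y_2y_4^{3m})^{1/(3m+1)}\},\\ Q_3&=\{y:y_4>0,\ y_3\ge1/y_4\}.\end{aligned}$$

Then $\Pi\Gamma=\{x:x_1\le0,\ x_2=0,\ x_3>0\}$ and $x_*=0$. Assume that $x^k\to0$. Then $u^k\to0$ and $\gamma_kGz^k=x^k-u^k\to0$. By (1.2), $Gz^k\to0$, and hence $By^k\to0$.

We first show that $y_4^k$ grows. The sum $x_3+y_3$ is unchanged by the gradient step, by $P_{Q_1}$ and by $P_{Q_2}$. The correction (1.3) lowers it by $t_k(1+o(1))$. As the sum tends to $0$, the projections onto $Q_3$ in the first $K$ iterations raise $y_3$ by $(1+o(1))\tau_K$ in total, each counted with the weight of its string.

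A projection onto $Q_3$ that ends at $b$ raises $y_3$ by $b_4^2$ times the amount by which it raises $y_4$. No operation lowers $y_4$, because $(0,0,0,1)$ is a recession direction of every $Q_j$. Put $g=y_4^{K+1}-y_4^1\ge0$. In the first $K$ iterations we have $0<b_4\le|y_4^1|+g/\min_\nu\omega_\nu$. Thus $\tau_K\le C(1+g)^2g$ for large $K$, and so

$$y_4^{K+1}\ge c\tau_K^{1/3}. \tag{3.13}$$

Since (t\*) fails, there are $\delta\in(0,1)$ and arbitrarily large pairs $j\le K$ with

$$\delta\le t_j+\dots+t_K\le2,\qquad K-j\le\tau_K^m.$$

Put $q_4=y_4^j$, $q=(1,q_4^{-3m},q_4^{-1},q_4)$ and $w=[Bq,q]$. Then $q\in Q_2\cap Q_3$, and (3.13) gives $\Phi(w)=q_4^{-6m}=O(\tau_K^{-2m})$. Moreover, $\langle Fu^k,u^k-Bq\rangle\to1$ uniformly for $j\le k\le K$. Summing (3.2) over these $k$ yields

$$\|z^{K+1}-w\|^2\le\|z^j-w\|^2-2\delta+o(1).$$

However, $\|z^j-w\|^2\to2$, while the coordinates $x_1$ and $y_1$ alone contribute $2+o(1)$ to the left side. This is a contradiction. □

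**Remarks.**

1. If $t_k\le k^{-1+o(1)}$, then $\tau_k=k^{o(1)}$ and (t\*) holds. Conversely, (t\*) forces $\tau_k^m<k$ eventually for every $m$, and nonincreasing steps satisfy $kt_k\le\tau_k$. So for nonincreasing steps, (t\*) is equivalent to $t_k\le k^{-1+o(1)}$.

2. Condition (t\*) allows very irregular steps. Take $t_{2^i}=1/\log(i+2)$ for $i\ge1$, and $t_k=1/(k+1)$ otherwise. Then (t\*) holds, although $\sum t_k^a=\infty$ for every $a>0$.

## 4. The one-sided scheme with power steps

In this section we assume

(p) $t_k=t_1k^{-\theta}$ with $t_1,\theta\in(0,1)$, and $\rho_k\equiv\rho\in(0,4)$, $\varepsilon_k\equiv\varepsilon>0$.

Put $\ell_k=k^{(1-\theta)/2}$. Then $\tau_k\asymp kt_k\asymp\ell_k^2$, and $z^k=O(\ell_k)$ by (3.3). In general $I-T$ is not a gradient, so no descent lemma is available. Its substitute is the following estimate, which is in the spirit of angle-boundedness [17].

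**Lemma 4.1** *There is $r_0>0$ such that, for $z,w$ in $\Omega=\{z:\|Gz\|\le r_0\}$, the number $E=\|z-w\|^2-\|Tz-Tw\|^2$ is nonnegative and*

$$|R(z)-R(w)|+\|(z-Tz)-(w-Tw)\|\le C\sqrt E,$$

$$|\langle z-Tz,z-w\rangle|\le C\big(R(z)\sqrt E+E\big).$$

*Proof.* Let $\Delta$ denote the difference between a quantity computed from $z$ and the same quantity computed from $w$. Put $e_{\nu l}=\|\Delta a_l\|^2-\|\Delta a_{l+1}\|^2$. By convexity, $E\ge\sum_{\nu,l}\omega_\nu e_{\nu l}$.

For $l\ge1$,

$$e_{\nu l}=\|\Delta n_{\nu l}\|^2+2\langle n_{\nu l}(z),\Delta a_{l+1}\rangle+2\langle n_{\nu l}(w),-\Delta a_{l+1}\rangle,$$

and all three terms are nonnegative. Since $\Delta a_l=\Delta a_{l+1}+\Delta n_{\nu l}$, this gives

$$\|\Delta n_{\nu l}\|^2\le Ce_{\nu l},\qquad|\langle n_{\nu l}(z),\Delta a_l\rangle|\le C\big(R(z)\sqrt{e_{\nu l}}+e_{\nu l}\big). \tag{4.1}$$

For $l=0$, put $r=Gz$, $r'=Gw$ and $\bar r=\max\{\|r\|,\|r'\|\}$. We have $n_{\nu0}(z)=G^*h(r)$, where $h(r)-\frac\rho{2\varepsilon}\|r\|^2r$ is smooth and has derivative $O(\|r\|^4)$. Also,

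$$2\big\langle\|r\|^2r-\|r'\|^2r',\Delta r\big\rangle=(\|r\|^2+\|r'\|^2)\|\Delta r\|^2+(\|r\|^2-\|r'\|^2)^2.$$

For small $r_0$ it follows that $\langle\Delta h,\Delta r\rangle\ge c\bar r^2\|\Delta r\|^2$ and $\|\Delta h\|\le C\bar r^2\|\Delta r\|$. After decreasing $r_0$,

$$e_{\nu0}=2\langle\Delta h,\Delta r\rangle-\|G^*\Delta h\|^2\ge c\bar r^2\|\Delta r\|^2.$$

As $\|h(r)\|\le C\|r\|^3$, (4.1) holds for $l=0$ as well. Moreover, $\big|\|r\|^2-\|r'\|^2\big|\le C\sqrt{e_{\nu0}}$.

Thus $0\le e_{\nu l}\le CE$ for all $\nu,l$. The assertions now follow from (4.1), because $z-Tz=\sum_{\nu,l}\omega_\nu n_{\nu l}(z)$ and $z-w=\Delta a_l+\sum_{j<l}\Delta n_{\nu j}$. □

**Lemma 4.2** *Under* (p), *the sequence $\{u^k\}$ is bounded, $\Phi(z^k)=O(t_k)$, and $\|z^{k+1}-z^k\|=O(\ell_k/k)$.*

*Proof.* Put

$$\begin{aligned}V_k&=\|z^{k+1}-z^k\|^2,\qquad\Psi_k=R(z^k)^2+t_k\|Fu^k\|^2,\\E_k&=V_k-\|s^{k+1}-s^k\|^2+\eta t_k\|u^{k+1}-u^k\|^2.\end{aligned}$$

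By (3.1), $V_k\le C\Psi_k$. So there is $\Lambda_0\in(0,1]$ such that $\Psi_k\le\Lambda_0$ implies $z^k,z^{k+1}\in\Omega$. We claim that, for all large $k$ with $\Psi_k\le\Lambda_0$,

$$V_{k+1}\le V_k-\tfrac12E_k+Ck^{-2}\Psi_k,\qquad V_k^2\le C\Psi_kE_k,\qquad\sqrt{\Psi_{k+1}}\le\sqrt{\Psi_k}+C\sqrt{E_k}. \tag{4.2}$$

Write $z^{k+2}-z^{k+1}=g+(t_k-t_{k+1})[Fu^k,0]$, where $g=s^{k+1}-s^k-t_{k+1}[Fu^{k+1}-Fu^k,0]$. For large $k$, the assumptions on $F$ give $\|g\|^2\le V_k-E_k$ and $\|\Pi g\|\le\|u^{k+1}-u^k\|$. Since $t_k-t_{k+1}\le t_k/k$,

$$V_{k+1}\le V_k-E_k+Ck^{-1}\sqrt{\Psi_kE_k}+k^{-2}\Psi_k.$$

This proves the first inequality. We have also obtained $E_k\le V_k\le C\Psi_k$. Next,

$$V_k=\langle z^k-Tz^k,z^k-z^{k+1}\rangle-t_k\langle Fu^k,x^{k+1}-x^k\rangle.$$

Lemma 4.1 bounds the first term, and it gives $\|x^{k+1}-x^k\|\le\|u^{k+1}-u^k\|+C\sqrt{E_k}$. Hence $V_k\le C(\sqrt{\Psi_kE_k}+E_k)\le C\sqrt{\Psi_kE_k}$. The third inequality follows from Lemma 4.1, the Lipschitz continuity of $F$, and $t_{k+1}\le t_k$.

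Now let $K$ be large, $0<\Lambda\le\Lambda_0$ and $K/2\le j<k\le K$. Suppose that $\Psi_i\le\Lambda$ for $j\le i<k$. The constants below do not depend on $K,\Lambda,j,k$. By (4.2), the numbers $\alpha_i=V_{j+i}/\Lambda$ satisfy $\alpha_0\le C$ and

$$\alpha_{i+1}\le\alpha_i-c\alpha_i^2+C(i+2)^{-2},\qquad0\le i<k-j.$$

For a large constant $c_1$, induction gives

$$V_{j+i}\le c_1\Lambda/(i+1),\qquad0\le i\le k-j. \tag{4.3}$$

Indeed, the inductive step is immediate if $\alpha_i\le c_1/(2i+4)$. Otherwise it follows from $cc_1^2/4\ge2c_1+C$.

For $1\le h\le(k-j)/2$, inequalities (4.2) and (4.3) give $\sum_{i=k-h}^{k-1}E_i\le C\Lambda/(k-j)$. By the Cauchy–Schwarz inequality,

$$\sqrt{\Psi_k}\le\sqrt{\Psi_{k-h}}+C\sqrt{h\Lambda/(k-j)}.$$

If in addition $\Psi_k>\Lambda$, then $\Psi_{k-h}\ge\Lambda/4$ for $0\le h\le c(k-j)$, and so

$$\sum_{i=j}^k\min\{\Psi_i,1\}\ge c\Lambda(k-j+1). \tag{4.4}$$

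This is also true when $j=k$ and $\Psi_k>\Lambda$.

Suppose that $\Psi_K>\Lambda$. Cut the integers of $[K/2,K]$ after each index at which $\Psi>\Lambda$, and apply (4.4) to every piece. With (3.3), we get $c\Lambda K\le CKt_K$. This is false for $\Lambda=c_2t_K$ with $c_2$ large, and $c_2t_K\le\Lambda_0$ eventually. Hence $\Psi_K=O(t_K)$, which proves the first two assertions. Finally, (4.3) with $j=\lceil K/2\rceil$, $k=K$ and $\Lambda=Ct_K$ gives $V_K=O(t_K/K)=O(\ell_K^2/K^2)$. □

**Theorem 4.1** *Let* (1.1) *be semialgebraic. There are rational numbers $0=\theta_0<\theta_1<\dots<\theta_m<\theta_{m+1}=1$, with $m\ge0$, and closed convex sets*

$$D_0\supsetneq D_1\supsetneq\dots\supsetneq D_m=D,$$

*depending only on $A$, $B$, $\{C_i\}$ and $\{Q_j\}$, such that the scheme* (1.2)–(1.3) *under* (p) *has the following properties.*

(i) *For every $\theta\in(0,1)$, the sequence $\{x^k\}$ converges, and its limit does not depend on $z^1$.*

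(ii) *If $\theta_j<\theta<\theta_{j+1}$, the limit is $\mathrm{VI}(D_j)$. In particular, it does not depend on the strings, the weights, $t_1$, $\rho$ or $\varepsilon$.*

*Proof. Step 1. The sets $D_j$.* For $\delta,\varrho>0$, put

$$\mu(x,\delta,\varrho)=\min\{\Phi([p,q]):\|p-x\|\le\delta,\ \|q\|\le\varrho\}.$$

This function is semialgebraic and nonincreasing in $\varrho$. Let $e(x,\delta)\ge0$ be its exponent from Lemma 2.2, with $e(x,\delta)=\infty$ if $\mu$ vanishes for large $\varrho$. The function $e(x)=\min_{\delta>0}e(x,\delta)$ takes finitely many values, and $e(x)=\infty$ exactly when $x\in D$. Let $e_1<\dots<e_m$ be its values in $(0,\infty)$, and put $e_0=0$, $e_{m+1}=\infty$. For $0\le j\le m$, define

$$\theta_j=\frac{e_j}{e_j+2},\qquad D_j=\{x:e(x)>e_j\}.$$

These sets decrease strictly, and $D_m=D$. They are closed, because $e(x,\delta)\ge e(x',\delta/2)$ when $\|x-x'\|\le\delta/2$.

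Let $\theta_j<\theta<\theta_{j+1}$. Then $a=2\theta/(1-\theta)$ lies in $(e_j,e_{j+1})$, and $t_k=t_1\ell_k^{-a}$. We have two facts.

(a) If $x\in D_j$, there are $w^k\in H$ with $\Pi w^k\to x$, $w^k=o(\ell_k)$ and $\Phi(w^k)=o(t_k)$.

(b) If $\Pi w^k\to x$, $w^k=O(\ell_k)$ and $\Phi(w^k)=O(t_k)$ along a subsequence, then $x\in D_j$.

For (a), note that $e(x,\delta)>a$. So $\mu(x,\delta,\delta\ell_k)=o(t_k)$ for each $\delta$, and we let $\delta$ tend to $0$ slowly. In (b), the hypotheses force $e(x,\delta)\ge a$ for each $\delta$. Since $\Phi$ is convex, (a) and (b) show that $D_j$ is convex.

*Step 2. Proof of* (ii). Put $\bar x=\mathrm{VI}(D_j)$. By Lemma 4.2 and (b), all cluster points of $\{x^k\}$, and hence of $\{u^k\}$, lie in $D_j$. Therefore

$$\langle Fu^k,u^k-\bar x\rangle\ge\eta\|u^k-\bar x\|^2-o(1).$$

Take $\{w^k\}$ from (a) for $x=\bar x$. Summing (3.2) over $k<K$ with $w=w^K$ gives

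$$\|z^K-w^K\|^2\le\|z^1-w^K\|^2+CK\Phi(w^K)+C\tau_K\|\Pi w^K-\bar x\|+o(\tau_K)=o(\ell_K^2).$$

Now use (3.2) with $k=K$ and $w=w^K$. By Lemma 4.2 and $\ell_K^2/K\asymp t_K$,

$$2\eta t_K\|u^K-\bar x\|^2\le2\|z^K-w^K\|\,\|z^{K+1}-z^K\|+o(t_K)=o(t_K).$$

So $u^k\to\bar x$ and $x^k\to\bar x$.

*Step 3. Proof of* (i). By (ii), it remains to treat rational $\theta$. We compare the iterates with a regularized path of Browder's type [18]. By Lemma 4.1, the semialgebraic mapping $\hat T=TP_\Omega$ is nonexpansive, and it fixes every point of $\Gamma$. By Lemma 4.2, $s^k=\hat Tz^k$ for large $k$.

Regard $t_k$, $\ell_k$ and $\sigma_k=\ell_{k+1}/\ell_k-1$ as semialgebraic functions of a real variable $k\ge1$. Note that $\sigma_k\asymp1/k\asymp t_k\ell_k^{-2}$. Put $\kappa=\eta/L^2$, so that $I-\kappa F$ is a contraction. For $\xi\in H_1$, consider the equation

$$\sigma_kw+(w-\hat Tw)+t_k[\zeta,0]=0,\qquad\zeta=(\Pi w-\xi)/\kappa. \tag{4.5}$$

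Its left side is strongly monotone and Lipschitz in $w$. So it has a unique solution $w^k(\xi)$, which is semialgebraic in $k$. The monotonicity of $I-\hat T$ shows that $\xi\mapsto\Pi w^k(\xi)$ is nonexpansive. For fixed $\bar z\in\Gamma$, it also gives

$$\sigma_k\langle w^k,w^k-\bar z\rangle+\frac{t_k}\kappa\langle\Pi w^k-\xi,\Pi w^k-\Pi\bar z\rangle\le0.$$

Hence $\Pi w^k$ and $w^k/\ell_k$ are bounded. By Lemma 2.3, the limit $\mathcal J\xi=\lim_k\Pi w^k(\xi)$ exists, and $\mathcal J$ is nonexpansive.

Let $\bar x$ be the fixed point of the contraction $\mathcal J(I-\kappa F)$. It does not depend on $z^1$. Take $\xi=\bar x-\kappa F\bar x$ in (4.5). Then $\Pi w^k\to\bar x$, $\zeta^k\to F\bar x$ and $\Pi\hat Tw^k\to\bar x$. For large $k$,

$$z^{k+1}-(1+\sigma_k)w^k=\hat Tz^k-\hat Tw^k-t_k[Fu^k-\zeta^k,0].$$

Lemma 2.3, applied to $w^k/\ell_k$, gives $w^{k+1}-(1+\sigma_k)w^k=o(\ell_k/k)$. As $z^k$ and $w^k$ are $O(\ell_k)$, it follows that

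$$\|z^{k+1}-w^{k+1}\|^2\le\|z^k-w^k\|^2-2\eta t_k\|u^k-\bar x\|^2+o(t_k).$$

Summation gives $z^k-w^k=o(\ell_k)$. Both $z^k$ and $w^k$ have increments $O(\ell_k/k)$, so the two squared distances above differ by $o(t_k)$. Thus $u^k\to\bar x$ and $x^k\to\bar x$. □

**Remark.** By Lemma 4.2, all constraint residuals and all increments tend to zero for every $\theta\in(0,1)$. Stopping tests based on these quantities are therefore passed even when the limit lies outside $D$.

## 5. Examples

In all three examples, $H_1=H_3=\mathbb R$, $H_2=\mathbb R^3$, $Ax=x$, $By=y_1$ and $C_1=\mathbb R$. One of the sets in $H_2$ is $Q_0=\{y:y_2\le0\}$.

**Example 5.1** *Every finite set of rationals in $(0,1)$ occurs as the set of jumps.* Given rationals $0<\theta_1<\dots<\theta_m<1$, take $Fx=x-m$ and

$$Q_i=\{y:y_2,y_3\ge0,\ y_1\le m-i+y_2^{1-\theta_i}y_3^{\theta_i}\},\qquad1\le i\le m.$$

For $m\ge1$ we have $\Pi\Gamma=(-\infty,0]$ and $x_*=0$. We claim that, under (p),

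$$x^k\to m-j\qquad\text{for }\theta_j<\theta<\theta_{j+1},\quad 0\le j\le m.$$

Step 2 of the last proof uses only (a) and (b). So it suffices to check these for $D_0=\mathbb R$ and $D_j=(-\infty,m-j]$, $j\ge1$.

For (a), take $0<\delta<(\theta_{j+1}-\theta)/2$ and $w^k=[x,q]$ with $q=(x,k^{-\theta/2-\delta},\ell_kk^{-\delta})$. Then $q\in Q_i$ for $i\le j$. For $i>j$, we have $q\in Q_i$ eventually, because $q_2^{1-\theta_i}q_3^{\theta_i}=k^{(\theta_i-\theta)/2-\delta}\to\infty$. Thus $\Phi(w^k)=k^{-\theta-2\delta}$ for large $k$.

For (b), let $j\ge1$, $w^k=[p,q]$ and $b=P_{Q_j}q$. Then $p-b_1\to0$, $b_2=O(k^{-\theta/2})$ and $b_3=O(\ell_k)$. So $b_1\le m-j+O(k^{(\theta_j-\theta)/2})$, and $x\le m-j$.

**Example 5.2** *At a jump, the limit can depend on the weights.* In Example 5.1, take $m=1$, $\theta=\theta_1=1/2$ and $\mathcal P_2=(1-\beta)P_{Q_0}+\beta P_{Q_1}$ with $0<\beta<1$.

Let $w^k=[p,q]$ be the solution of (4.5) used in Step 3, and write $\sigma=\sigma_k\sim1/(4k)$. Both $P_\Omega$ and the gradient step move $p$ towards $q_1$, while (4.5) gives $p-\Pi\hat Tw^k\to0$. Hence $w^k\in\Omega$ for large $k$, and $p-q_1\to0$.

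Let $q'$ be the second component after the gradient step, and put $b=P_{Q_1}q'$ and $n=q'-b$. As $Q_1$ is a cone, $\langle n,b\rangle=0$ and $n$ lies in its polar cone. Thus $n_2,n_3\le0$ and $0\le n_1\le2\sqrt{n_2n_3}$. Equation (4.5) gives

$$\beta n_1=-t_k\zeta^k-\sigma(p+q_1),\qquad-\beta n_2=\sigma q_2+(1-\beta)q_2^+,\qquad-\beta n_3=\sigma q_3.$$

It follows that $q_2\ge0$ and

$$-n_2=\frac{1-\beta+\sigma}{1+\sigma}\,b_2,\qquad-n_3=\frac\sigma{\beta+\sigma}\,b_3.$$

Let $\chi$ be twice the geometric mean of these two coefficients, and let $g=\sqrt{b_2b_3}$. Then $0\le n_1\le\chi g$, $b_1\le g$ and $n_1b_1=-n_2b_2-n_3b_3\ge\chi g^2$. Therefore $n_1=\chi b_1^+$.

Now $b_1\to\bar x$, $\zeta^k\to\bar x-1$ and $\beta\chi\sim\sqrt{\beta(1-\beta)/k}$. In the limit, $\sqrt{\beta(1-\beta)}\,\bar x^+=t_1(1-\bar x)$. Together with Example 5.1 and Theorem 3.1, this gives Table 1.

| $\theta$ | $0<\theta<1/2$ | $\theta=1/2$ | $1/2<\theta\le1$ |
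|---|---|---|---|
| $\lim x^k$ | $1$ | $\dfrac{t_1}{t_1+\sqrt{\beta(1-\beta)}}$ | $0$ |

Table 1. Exact limits for $t_k=t_1k^{-\theta}$ in Example 5.2, where $\Pi\Gamma=(-\infty,0]$.

**Example 5.3** *Without semialgebraicity, no steps are safe.* Let $\{t_k\}$ be any sequence satisfying (t), assume (ρ), and take $Fx=x-1$. Starting from $\varrho_1=1$, choose integers $K_1<K_1'<K_2<K_2'<\cdots$ and numbers $\delta_i,\varrho_i>0$ successively, so that

$$\tau_{K_i}\ge i\varrho_i^2,\qquad\delta_i=1/K_i,\qquad\tau_{K_i'}/K_i'\le\delta_i^2/i,\qquad\varrho_{i+1}^2=i\tau_{K_i'}.$$

Let $Q_1$ be the closed convex cone generated by the points $q^i=(1,\delta_i,\varrho_i)$. Since $\delta_i$ decreases and $\varrho_i$ increases to infinity, every $y\in Q_1$ satisfies

$$0\le y_1\le y_2/\delta_i+y_3/\varrho_{i+1}\qquad\text{for all }i. \tag{5.1}$$

Hence $\Pi\Gamma=\{0\}$.

By (3.3), some $k\in[K_i'/2,K_i']$ has $\Phi(z^k)\le C\delta_i^2/i$ and $\|z^k\|^2\le C\varrho_{i+1}^2/i$. Applying (5.1) to $P_{Q_1}y^k$ shows that $x^k\to0$ along these indices. On the other hand, summing (3.2) with $w=[1,q^i]$ gives

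$$\sum_{k\le K_i}t_k|u^k-1|^2\le\|z^1-w\|^2+CK_i\delta_i^2=o(\tau_{K_i}).$$

So both $0$ and $1$ are cluster points of $\{x^k\}$, for all strings, weights and starting points.
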